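# Minimax Limits of Factor Confounding Adjustment under Nonparametric Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Franks (2025) show that a latent factor model can identify nonlinear causal effects in a panel with unmeasured confounding and interference. We determine how far this result can be strengthened from identification to estimation. We fix the numbers of sites and factors, and assume known neighborhoods, Gaussian errors and $T$ independent replicates. For $\alpha$-Hölder response functions, the local minimax rate for an average shift effect is
$$T^{-\min\{1/2,\;4\alpha/(4\alpha+d^*)\}}.$$
The integer $d^*$ is computed by linear algebra from the loadings and the overlaps between neighborhoods. The lower bound holds at every parameter value. Under the Anderson–Rubin condition on the exposure loadings, it is attained at almost every parameter value for a single effect, and at every parameter value for the vector of all unit shift effects. Under the identification conditions of Wu and Franks, $d^*$ can be as large as the number of sites minus the number of factors. When smoothness is replaced by a moment bound, we find the smallest set to which uniformly valid confidence sets can shrink. This set can contain the unadjusted effect even when the true effect is point identified and different.

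## 1 Introduction

Studies of environmental exposures often face two problems at once. Unmeasured variables drive both exposures and outcomes, and the outcome at one place or time responds to exposures at others. Both mechanisms create dependence across units, and an adjustment for confounding that uses this dependence has to tell them apart.

Factor models offer one way to do so. Miao et al. (2023) combine a factor model for several exposures with null effects. Kang et al. (2023) bound the confounding bias using factor structure in both exposures and outcomes. Wu and Franks (2025) carry these ideas to spatiotemporal panels, where each outcome may be an arbitrary function of the exposures in its neighborhood. They bound the effects under unrestricted interference and point identify them under a rank condition. Their argument uses two kinds of information: associations between an outcome and exposures outside its neighborhood, and residual covariances between outcomes. They do not study rates of estimation.

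These two kinds of information have different statistical costs. With Gaussian exposures, the first is a linear regression coefficient. The second is a covariance that remains after unknown regression functions have been removed. If two outcomes respond to the same rapidly varying function of their shared exposures, then in a finite sample that function looks like a latent factor.

Our analysis builds on the theory of quadratic functionals. The exponent $4\alpha/(4\alpha+d)$ goes back to Bickel and Ritov (1988) for $d=1$. Robins et al. (2008, 2009) obtained it for expected conditional covariances given a common $d$-dimensional covariate. Shen et al. (2020) obtained it for a constant variance in univariate regression, and we borrow their device of replacing a Gaussian prior by a bounded prior with the same low-order moments. Aronow and Lopatto (2026) and Dobriban et al. (2026) treat rough multivariate designs. In these results the relevant dimension is that of the covariate. Here each outcome has its own covariates, and the relevant dimension has to be found. Huang (2026) gives minimax rates under spatial confounding for a linear effect in a different, spectral model.

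We also use three ideas from other areas. Our linear system is a version of the completion matrix of Singer and Cucuringu (2010), and we use the averaging identity from rigidity theory (see Connelly and Whiteley, 2010). The covariance cone in Section 3.4 is that of Kela et al. (2020). Hiding dependence at scales finer than the sample can resolve is familiar from Robins and Ritov (1997) and Shah and Peters (2020).

### 1.1 Contribution

We show that the identification theorem of Wu and Franks cannot be upgraded, under its own conditions, to root-$T$ estimation or to uniformly valid confidence sets that shrink to the true effect. We also determine what can be achieved in the Gaussian version of their model.

Theorem 1 gives a lower bound for every interference pattern. Under the conditions stated there, it also gives a matching upper bound with no logarithmic gap. The exponent depends on the number of exposures that pairs of outcomes *share*, and only on those pairs that are needed to determine the bias. Corollary 1 evaluates it for temporal carryover, for a regional confounder and in the worst case. Theorem 2 drops smoothness and gives the exact limit of uniformly valid inference. We know of no earlier minimax result for factor confounding with nonparametric interference.

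## 2 Problem Setup

We observe independent copies $(D_t,Y_t)$, $t=1,\dots,T$, of exposure and outcome vectors $D,Y\in\mathbb R^N$. Each site $i$ has a known neighborhood $\mathcal N_i\subseteq\{1,\dots,N\}$. The number of sites $N$ and the number of factors $M$ are fixed and known. We omit observed covariates. Space and time may exchange roles, in which case "sites" are periods and replicates are spatial units.

**Assumption 1 (Gaussian factor confounding).** The data satisfy
$$D=BU+\xi,\qquad Y=g(D)+\Gamma\,\Sigma_{U\mid D}^{-1/2}U+\varepsilon .$$
Here $B,\Gamma\in\mathbb R^{N\times M}$ and $\Sigma_{U\mid D}=\operatorname{Cov}(U\mid D)$. The vectors $U\sim N(0,I_M)$, $\xi\sim N(0,\Lambda_D)$ and $\varepsilon\sim N(0,\Lambda_Y)$ are independent, with $\Lambda_D\succ0$ and $\Lambda_Y\succeq0$ diagonal. The response function $g_i(x)$ depends only on $x_{\mathcal N_i}$.

Write $\theta=(B,\Lambda_D,\Gamma)$ and
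$$\Sigma=BB^\top+\Lambda_D,\qquad R=\Sigma_{U\mid D}^{-1/2}B^\top\Sigma^{-1}=\Sigma_{U\mid D}^{1/2}B^\top\Lambda_D^{-1},$$
$$C=\Gamma R,\qquad \Omega=\Gamma\Gamma^\top+\Lambda_Y .$$
Let $\gamma_i^\top$ be row $i$ of $\Gamma$, and let $r_j$ be column $j$ of $R$. The observed law is
$$D\sim N(0,\Sigma),\qquad Y\mid D\sim N\big(g(D)+CD,\ \Omega\big). \tag{1}$$
We write $P$ both for a structure $(\theta,g,\Lambda_Y)$ and for its observed law.

For site weights $w\in\mathbb R^N$ and an exposure shift $\delta\in\mathbb R^N$, the estimand is
$$\tau=\mathbb E\big[w^\top\{g(D+\delta)-g(D)\}\big].$$
Let $e_i$ denote a coordinate vector. The choice $w=\delta=e_i$ gives the *direct effect* at site $i$, and other choices give spillover and total effects. We assume that $w_i\delta_j\ne0$ for some $i$ and some $j\in\mathcal N_i$, since otherwise $\tau=0$. If $\phi_\Sigma$ is the density of $D$, then (1) gives
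$$\tau=\tau^{\rm obs}-w^\top C\delta,\qquad \tau^{\rm obs}=\mathbb E\Big[w^\top Y\Big\{\frac{\phi_\Sigma(D-\delta)}{\phi_\Sigma(D)}-1\Big\}\Big]. \tag{2}$$
Thus $\tau^{\rm obs}$ is the unadjusted effect and $w^\top C\delta$ is its bias.

The exposures $j\notin\mathcal N_i$ are the *negative controls* of site $i$. We call site $i$ *anchored* if $\{r_j:j\notin\mathcal N_i\}$ spans $\mathbb R^M$.

**Assumption 2 (Anderson–Rubin condition).** After any row of $B$ is deleted, the remaining rows contain two disjoint sets of rank $M$.

**Assumption 3 (Off-neighborhood rank).** There are $M$ anchored sites whose loadings $\gamma_i$ are linearly independent.

Under Assumption 2, $\Sigma$ determines $\Lambda_D$, and it determines $B$ up to an orthogonal transformation (Anderson and Rubin, 1956, Theorem 5.1). By the *Wu–Franks conditions* we mean Assumptions 2 and 3 together with the analogue of Assumption 2 for $\Gamma$. Theorem 1 of Wu and Franks (2025) states that $g$ is identified under these conditions. They define an open set of parameters $\theta$.

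## 3 Limits of Factor Confounding Adjustment

Assumption 1 holds throughout. We define the index that governs the rate, state the minimax theorem, describe the estimator, and then remove smoothness. Proofs are in Appendix A.

### 3.1 The Overlap Index

Let $o_{ik}=|\mathcal N_i\cap\mathcal N_k|$. For an integer $d\ge0$, let $\mathcal V_d$ be the space of matrices $V\in\mathbb R^{N\times M}$ whose rows $v_i^\top$ satisfy
$$v_i^\top r_j=0\quad(j\notin\mathcal N_i),\qquad\quad v_i^\top\gamma_k+\gamma_i^\top v_k=0\quad(i\ne k,\ o_{ik}\le d). \tag{3}$$
To first order, moving $\Gamma$ in such a direction preserves all negative control associations. It also preserves the residual covariance of every pair of outcomes that share at most $d$ exposures.

**Definition (Overlap index).** At a parameter $\theta$, set
$$d^*=\min\{d: w^\top VR\delta=0\text{ for all }V\in\mathcal V_d\},\qquad \bar d=\min\{d:\mathcal V_d=\{0\}\},$$
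with $\min\emptyset=\infty$. We call $\theta$ *rigid at level $d$* if there is a set of sites $S\supseteq\operatorname{supp}(w)$ such that the equations in (3) that involve only rows in $S$ force those rows to vanish.

Each index is found by at most $N+1$ rank comparisons.

### 3.2 Minimax Rates

Let $\alpha>0$, and let $\underline\alpha$ be the largest integer strictly below $\alpha$. The Hölder norm $\|h\|_\alpha$ is the maximum of the supremum norms of the partial derivatives of order at most $\underline\alpha$ and the $(\alpha-\underline\alpha)$-Hölder constants of those of order $\underline\alpha$.

Fix $L>0$ and a compact parameter set $\Theta$. Let $\mathcal P_\alpha(\Theta)$ contain the structures with $\theta\in\Theta$, $\Lambda_Y\preceq LI$ and
$$g_i(x)=a_i^\top x_{\mathcal N_i}+h_i(x_{\mathcal N_i}),\qquad \|a_i\|\le L,\quad\|h_i\|_\alpha\le L .$$
Define
$$\mathcal R_T(\Theta)=\inf_{\hat\tau}\sup_{P\in\mathcal P_\alpha(\Theta)}\mathbb E_P|\hat\tau-\tau|,\qquad \rho_T(d)=T^{-\min\{1/2,\;4\alpha/(4\alpha+d)\}},\qquad\rho_T(\infty)=1 .$$
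The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to large $T$. They hide constants that depend neither on $T$ nor on the member of the class.

**Theorem 1.** Let $\Theta$ be a closed ball of parameters with center $\theta_0$ and positive radius. Compute $d^*$ and $\bar d$ at $\theta_0$.

**(a)** For every $\theta_0$ and every such ball, $\mathcal R_T(\Theta)\gtrsim\rho_T(d^*)$.

**(b)** Suppose $\theta_0$ satisfies Assumption 2. Suppose also that it is rigid at level $d^*$, or that it lies outside a closed Lebesgue-null set determined by $M$, $w$, $\delta$ and the neighborhoods. If the radius is small enough, then $\mathcal R_T(\Theta)\asymp\rho_T(d^*)$.

**(c)** Suppose only that $\theta_0$ satisfies Assumption 2. Consider the vector of all effects with $w=e_i$, $\delta=e_j$ and $j\in\mathcal N_i$. If the radius is small enough, its minimax risk in Euclidean norm is $\asymp\rho_T(\bar d)$.

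In the setting of (b), root-$T$ estimation is therefore possible exactly when $\alpha\ge d^*/4$. If $\theta_0$ satisfies the Wu–Franks conditions and the ball is small, every structure in the class is point identified, so the lower bound does not come from a failure of identification. The proof shows that the bound persists when $B$ and $\Lambda_D$ are known. For $\alpha\ge1$, it also persists when each $g_i$ is known to be strictly increasing in every exposure of its neighborhood.

The intuition is as follows. Take $V\in\mathcal V_{d^*-1}$ that changes the bias, and compare the loadings $\Gamma+\eta V$ and $\Gamma-\eta V$. Their residual covariances differ only on the diagonal and for pairs that share at least $d^*$ exposures. For each such pair, an oscillating function of $d^*$ shared exposures makes up the difference. It has amplitude of order $\sqrt\eta$, so smoothness allows a wavelength of order $\eta^{1/(2\alpha)}$. The data reveal it only through pairs of replicates whose exposures nearly coincide in all $d^*$ coordinates.

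### 3.3 Estimation

The upper bound rests on the following result, in which the sizes of the two neighborhoods affect only the constant.

**Proposition 1 (Residual covariances).** For every compact $\Theta$ and all $i\ne k$, there is an estimator of $\gamma_i^\top\gamma_k$ with mean absolute error $\lesssim\rho_T(o_{ik})$, uniformly over $\mathcal P_\alpha(\Theta)$.

The estimator uses a second-order U-statistic. Its kernel is a series projection in the shared exposures and a Gaussian density ratio in the others. The density ratio is square integrable, so the unshared exposures need no smoothing. To estimate $\tau$, we combine regression coefficients with the covariances for which $o_{ik}\le d^*$, recover the bias from them, and subtract it from an estimate of $\tau^{\rm obs}$.

### 3.4 Inference without Smoothness

For compact $\Theta$, let $\mathcal P_0(\Theta)$ contain all structures with $\theta\in\Theta$, Borel measurable $g$ and $\mathbb E\|Y\|^4<L$.

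Let $O_j=\{i:j\in\mathcal N_i\}$ be the set of outcomes that exposure $j$ can affect. Let $\mathcal K$ be the closed convex cone of matrices $\Lambda+\sum_jH_j$, where $\Lambda\succeq0$ is diagonal and $H_j\succeq0$ vanishes outside $O_j\times O_j$. Using primes for quantities computed from $\theta'$, define
$$\mathcal H(P)=\Big\{\tau^{\rm obs}-w^\top C'\delta\ :\ \theta'\in\Theta,\ \ \Sigma'=\Sigma,\ \ C'_{ij}=C_{ij}\ (j\notin\mathcal N_i),\ \ \Omega-\Gamma'\Gamma'^\top\in\mathcal K\Big\}.$$
By (1), the identified set has the same form, with $\mathcal K$ replaced by the smaller cone of nonnegative diagonal matrices.

**Theorem 2.**

**(a)** Fix $T$. Suppose a confidence set $\widehat{\mathcal C}$ covers $\tau$ with probability at least $1-\epsilon$ throughout $\mathcal P_0(\Theta)$. Then $P(s\in\widehat{\mathcal C})\ge1-\epsilon$ for every $P\in\mathcal P_0(\Theta)$ and every $s\in\mathcal H(P)$.

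**(b)** There are confidence sets whose coverage tends to one uniformly over $\mathcal P_0(\Theta)$, and whose Hausdorff distance from $\mathcal H(P)$ tends to zero in probability under each $P\in\mathcal P_0(\Theta)$.

Part (a) remains true when the class is restricted to infinitely differentiable $g$. Smoothness therefore helps only when it comes with a quantitative bound.

## 4 Spatial and Temporal Examples

We say that $\theta$ is in *general position* if any $M$ of the $2N$ vectors $r_j,\gamma_k$ are linearly independent. This holds for almost every $\theta$.

**Corollary 1.** Consider the direct effect at a site $i$ with $i\in\mathcal N_i$. In (a)–(c), assume $N\ge2M+1$ and general position. In all four cases the Wu–Franks conditions hold and $\theta$ is rigid at level $d^*$, so the local minimax rate is $\rho_T(d^*)$.

**(a) Generic loadings.** Suppose at least $M$ sites have at least $2M-1$ negative controls each, and site $i$ has $s$ negative controls. If $s\ge M$, then $d^*=0$. Otherwise $d^*$ is the $(M-s)$th smallest of the overlaps $o_{ik}$, $k\ne i$.

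**(b) Unrestricted carryover.** If $\mathcal N_k=\{1,\dots,k\}$ for all $k$ and $i=N-s$, then $d^*=\max(M-s,0)$.

**(c) Worst case.** If $|\mathcal N_k|=N-M$ for $k\le M$, $|\mathcal N_k|=N$ for $k>M$, and $i=N$, then $d^*=N-M$. No effect has a larger index under Assumption 3.

**(d) Regional confounder.** Let $M=1$, and let $m,m'$ be integers with $m/2<m'\le m$. The sites form a finite subset of $\mathbb Z^2$ containing $\{-m,\dots,m\}^2$, and $\mathcal N_k$ consists of the sites $j$ with $\|j-k\|_\infty\le m$. Suppose $B_j$ and $\gamma_j$ are each nonzero exactly when $\|j\|_\infty\le m'$. At the origin, $d^*=(2m+1-m')^2$.

Case (b) is the temporal interference pattern listed by Wu and Franks. The last outcome depends on all $N$ exposures, yet its index is the number of confounders. With Lipschitz responses, its direct effect is estimable at the root-$T$ rate for $M\le4$ and is not for $M\ge5$.

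Case (d) shows that slow rates also occur with one confounder and bounded neighborhoods, however large the map. Suppose the neighborhoods and the confounded region are $5\times5$ blocks. Then $d^*=9$, and the rate is $T^{-4/13}$ for $\alpha=1$ and $T^{-8/17}$ for $\alpha=2$. If the confounder also moved one exposure outside the central neighborhood, the origin would be anchored and the local rate would be $T^{-1/2}$.

We next evaluate $\mathcal H(P)$ in two examples. In both, some exposure affects every outcome, so $\mathcal K$ is the full positive semidefinite cone. We impose Assumption 2, and take $\Theta$ large enough to contain every $(B,\Lambda_D,\Gamma')$ with $\Gamma'\Gamma'^\top\preceq\Omega$. After an orthogonal transformation we may then take $R'=R$.

**Example 1 (Three periods).** Let $N=3$, $M=1$ and $\mathcal N_k=\{1,\dots,k\}$. Let $B=\Gamma=(1,1,1)^\top$, $\Lambda_D=\Lambda_Y=I$ and $g=0$. The Wu–Franks conditions hold, so the direct effect in period 3 is identified as $0$. Here $R=\frac12(1,1,1)$ and $\tau^{\rm obs}=\frac12$. The negative controls force $\Gamma'=(1,1,x)^\top$. The cone constraint is $\Gamma'^\top\Omega^{-1}\Gamma'\le1$, which reduces to $3x^2-4x\le0$. Hence
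$$\mathcal H(P)=\big[-\tfrac16,\ \tfrac12\big].$$
At every sample size, a 95% confidence set that is valid over $\mathcal P_0(\Theta)$ contains the unadjusted value $\frac12$ with probability at least $0.95$.

**Example 2 (Unrestricted interference).** Let every neighborhood contain all sites. The bound in Proposition 2 of Wu and Franks, applied to $w^\top Y$, is $\tau^{\rm obs}\pm\|\Gamma^\top w\|\,\|R\delta\|$. Writing $\Gamma'=\Omega^{1/2}A$ with $\|A\|_{\rm op}\le1$ shows that $\mathcal H(P)$ is the interval
$$\tau^{\rm obs}\pm(w^\top\Omega w)^{1/2}\,\|R\delta\| .$$
This is the bound obtained when all residual variance of $w^\top Y$ may be due to confounding. Without a smoothness bound, the outcome factor model gives no uniformly valid improvement on it.

## 5 Discussion

Negative control associations and residual covariances play similar roles in identification, but they have different costs in estimation. Under Assumption 2, effects at anchored sites are estimable at the parametric rate for every $\alpha>0$. Effects at other sites borrow information from other outcomes, at a cost set by the exposures they share. An analyst can compute $d^*$ from the neighborhoods and candidate loadings to see how much smoothness a proposed analysis needs.

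These results do not contradict the birth weight analysis of Wu and Franks, which uses seven periods, three factors and a restricted response model. With unrestricted carryover and loadings in general position, the index for the last year would be $3$, and Lipschitz responses would suffice for the parametric rate.

Our upper bounds use Gaussian exposures and known smoothness, and their constants depend on $N$ and $M$. Growing panels and adaptation to unknown smoothness are not covered. Nor is the upper bound for a single effect at the null set of parameters excluded in Theorem 1(b).

## Appendix A. Proofs

Throughout, $\phi$ is a standard normal density of the appropriate dimension, and TV is total variation distance.

### A Random Response Function

Both lower bounds use the following construction. Fix a smooth function $\varphi$, supported in $[-1,1]$, with $\sum_{n\in\mathbb Z}\varphi^2(\cdot-n)=1$. Put $\bar\delta_j=|\delta_j|$ if $\delta_j\ne0$, and $\bar\delta_j=1$ otherwise. For an integer $K\ge3$, a nonempty set of sites $S$ and $n\in\{1,\dots,K\}^S$, define
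$$\varphi_n(x)=\prod_{j\in S}\ \sum_{l\in\mathbb Z}\varphi\big(Kx_j/\bar\delta_j-n_j-Kl\big),\qquad f(x)=\sum_n\zeta_n\varphi_n(x). \tag{4}$$
Each inner sum has at most one nonzero term, so $\sum_n\varphi_n^2=1$. We use four properties.

**(F1)** The function $f$ is smooth, depends only on $x_S$, and satisfies $f(x+\delta)=f(x)$. Adding a multiple of it to a response function leaves $\tau$ unchanged.

**(F2)** At most $2^{|S|}$ of the $\varphi_n$ are nonzero at any point, and their derivatives of order $l$ are $O(K^l)$. Hence $\|f\|_\alpha\lesssim K^\alpha\max_n|\zeta_n|$.

**(F3)** Say that $x$ and $x'$ *collide* if $\varphi_n(x)\varphi_n(x')\ne0$ for some $n$. If the $\zeta_n$ are independent standard normals, then $f$ is a centered Gaussian process with unit variance. Its values at points that do not collide are uncorrelated.

**(F4)** A nondegenerate Gaussian vector reduced modulo a lattice has a bounded density. Hence $\Pr\{\varphi_n(D)\ne0\}\lesssim K^{-|S|}$. Summing the squares of these probabilities shows that two independent exposure vectors collide with probability $\lesssim K^{-|S|}$.

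### Proof of Theorem 1(a)

We use Le Cam's inequality. Suppose two priors on the class give $\tau$ the constant values $\tau_0$ and $\tau_1$. Then the minimax risk is at least $\frac12|\tau_0-\tau_1|(1-\mathrm{TV})$, where TV is the distance between the two marginal laws of the sample.

If $d^*\le4\alpha$, choose $j\in\mathcal N_i$ with $w_i\delta_j\ne0$. Compare $g=0$ with $g(x)=cT^{-1/2}x_je_i$, at $\theta_0$ and with $\Lambda_Y=(L/2)I$. The Kullback–Leibler divergence between the samples is $O(c^2)$, so a small $c$ gives the bound $T^{-1/2}$. From now on assume $d^*>4\alpha$.

**Step 1 (Two hypotheses).** Let $d=d^*$, and let $\Gamma$ and $R$ take their values at $\theta_0$. Choose $V\in\mathcal V_{d-1}$ with $w^\top VR\delta\ne0$. If $d=\infty$, choose such a $V$ in $\mathcal V_N$. Put $H=V\Gamma^\top+\Gamma V^\top$. For every $\eta$,
$$(\Gamma+\eta V)(\Gamma+\eta V)^\top-(\Gamma-\eta V)(\Gamma-\eta V)^\top=2\eta H. \tag{5}$$

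Let $\mathcal E$ be the set of pairs $p=(i,k)$ with $i<k$ and $H_{ik}\ne0$. By (3), each has $o_{ik}\ge d$. For each $p$, choose $S_p\subseteq\mathcal N_i\cap\mathcal N_k$ of size $d$, and let $f_p$ be a function (4) on $S_p$ with its own coefficients. Set
$$u_p=|H_{ik}|^{1/2}\{e_i+\operatorname{sign}(H_{ik})e_k\},\qquad \Lambda_H=\sum_{p\in\mathcal E}u_pu_p^\top-H .$$
The matrix $\Lambda_H$ is diagonal. Keeping $B$ and $\Lambda_D$ fixed, define two kinds of structure.

| | Outcome loadings | $g(x)$ | $\Lambda_Y$ |
|---|---|---|---|
| $P_0$ | $\Gamma+\eta V$ | $-\eta VRx$ | $(L/2)I$ |
| $P_\zeta$ | $\Gamma-\eta V$ | $\eta VRx+\sqrt{2\eta}\sum_pu_pf_p(x)$ | $(L/2)I-2\eta\Lambda_H$ |

Both respect the neighborhoods, because $(VR)_{ij}=0$ for $j\notin\mathcal N_i$. By (F1), their effects differ by exactly $2\eta|w^\top VR\delta|$. Their conditional means are $\Gamma RD$ and $\Gamma RD+\sqrt{2\eta}\sum_pu_pf_p(D)$. By (5), their residual covariances satisfy
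$$\Omega_0=\Omega_1+2\eta\sum_pu_pu_p^\top, \tag{6}$$
and both are $\succeq(L/4)I$ for small $\eta$.

If $d=\infty$, then $\mathcal E$ is empty and the two laws coincide, so a small fixed $\eta$ finishes the proof. Otherwise set
$$K=\lceil T^{2/(4\alpha+d)}\rceil,\qquad\eta=cK^{-2\alpha}.$$
Since $d>4\alpha$, we have $TK^{-d}\le1$.

Fix an integer $q>(4\alpha+d)/(4\alpha)$. Gauss–Hermite quadrature gives a finitely supported law $\nu$ whose first $2q-1$ moments are those of $N(0,1)$. Suppose all coefficients lie in the support of $\nu$. By (F2), $P_0$ and $P_\zeta$ then belong to $\mathcal P_\alpha(\Theta)$ for small $c$ and large $T$. Let $Q_\nu$ and $Q_G$ be the mixtures of $P_\zeta^{\otimes T}$ over independent coefficients with laws $\nu$ and $N(0,1)$, respectively.

**Step 2 (Gaussian coefficients).** Condition on all exposures. Under $P_0^{\otimes T}$ and $Q_G$, the stacked outcomes are Gaussian with the same mean. Call their covariances $A_0$ and $A_1$. Both are $\succeq(L/4)I$.

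By (6) and (F3), the diagonal $N\times N$ blocks of $A_1-A_0$ vanish. The block $(t,t')$ is $O(\eta)$, and it vanishes unless $D_t$ and $D_{t'}$ collide for some $p$. The sum of the two conditional Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}\{A_0^{-1}(A_1-A_0)A_1^{-1}(A_1-A_0)\}\lesssim\|A_1-A_0\|_F^2 .$$
By (F4), its expectation is $\lesssim\eta^2T^2K^{-d}\le c^2$. The exposures have the same law under both hypotheses. Pinsker's inequality therefore gives $\mathrm{TV}(P_0^{\otimes T},Q_G)\le1/4$ for small $c$.

**Step 3 (Replacing the coefficients).** Change the coefficient laws from $N(0,1)$ to $\nu$ one at a time. When changing $\zeta_{p,n}$, condition on the exposures and on all other coefficients. Let $T_{p,n}$ count the replicates at which the corresponding $\varphi_n$ is nonzero.

The stacked outcomes have covariance $I_T\otimes\Omega_1$ and a mean that is affine in $\zeta_{p,n}$. After centering, whitening and rotating, only one coordinate depends on $\zeta_{p,n}$. Its law is $N(\sigma\zeta_{p,n},1)$, with $\sigma^2\lesssim\eta T_{p,n}$. Taylor's formula in $L^1$ gives, for all real $a$,
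$$\Big\|\phi(\cdot-a)-\sum_{l<2q}\frac{(-a)^l}{l!}\phi^{(l)}\Big\|_1\le\frac{a^{2q}}{(2q)!}\|\phi^{(2q)}\|_1 .$$
Take $a=\sigma\zeta_{p,n}$. The polynomial terms have the same average under both coefficient laws. This replacement therefore costs $\lesssim\eta^q\,\mathbb ET_{p,n}^q$ in total variation.

The count $T_{p,n}$ is binomial with mean $\lesssim TK^{-d}\le1$, so $\mathbb ET_{p,n}^q\lesssim TK^{-d}$. There are $|\mathcal E|K^d$ coefficients. Hence
$$\mathrm{TV}(Q_G,Q_\nu)\lesssim T\eta^q\to0 .$$
Le Cam's inequality now gives $\mathcal R_T(\Theta)\gtrsim\eta\asymp\rho_T(d)$. ∎

For the remark on monotonicity, add $\frac{L}{2\sqrt N}\sum_{j\in\mathcal N_i}x_j$ to $g_i$ under both hypotheses. This changes neither the distance between them nor the difference in effects. When $\alpha\ge1$, the other terms have arbitrarily small derivatives, because $\sqrt\eta K\le\sqrt c$.

### Two Auxiliary Lemmas

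Let $\Pi=\mathbb E[YD^\top]\Sigma^{-1}$. Choose $c_0>0$ so that the convex set $\mathcal S$ of symmetric matrices with eigenvalues in $[c_0,1/c_0]$ contains $\Sigma$ for every $\theta\in\Theta$. Let $\hat\Sigma$ be the projection onto $\mathcal S$ of the sample second moment matrix of $D$. Then $\mathbb E\|\hat\Sigma-\Sigma\|^2\lesssim T^{-1}$.

**Lemma 1.** If $j\notin\mathcal N_i$, then $\Pi_{ij}=C_{ij}$. Moreover, $\Pi$ and $\tau^{\rm obs}$ have estimators with mean absolute error $\lesssim T^{-1/2}$, uniformly over $\mathcal P_\alpha(\Theta)$ and $\mathcal P_0(\Theta)$.

*Proof.* The vector $\mathbb E[D\mid D_{\mathcal N_i}]$ is linear in $D_{\mathcal N_i}$, and $D-\mathbb E[D\mid D_{\mathcal N_i}]$ is independent of $D_{\mathcal N_i}$. So the linear projection of $g_i(D)$ on $D$ involves only $D_{\mathcal N_i}$. This proves the first claim.

Both classes have bounded fourth moments, so $\hat\Pi=(T^{-1}\sum_tY_tD_t^\top)\hat\Sigma^{-1}$ has the stated error. For $\tau^{\rm obs}$, use the sample average in (2) with $\hat\Sigma$ in place of $\Sigma$. The density ratio in (2) is $\exp(\delta^\top\Sigma^{-1}D-\delta^\top\Sigma^{-1}\delta/2)$. The substitution changes it by $\lesssim\|\hat\Sigma-\Sigma\|e^{c_1\|D\|}$ for a constant $c_1$. The Cauchy–Schwarz inequality completes the proof. ∎

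Let $F$ be the logistic distribution function, applied coordinatewise, and let $\lambda$ be the product logistic density on $\mathbb R^d$.

**Lemma 2.** For integers $d,K\ge1$, there are $J=(2K+1)^d$ orthonormal functions $\psi_j\in L^2(\phi)$ with the following properties.

1. $\sum_j\psi_j^2\phi=J\lambda$.
2. Suppose the $\alpha$-Hölder norm of $f$ on $n+[-1,1]^d$ is at most $A(1+\|n\|)$ for every $n\in\mathbb Z^d$. Then the $L^2(\phi)$ distance from $f$ to the span of the $\psi_j$ is $\lesssim AK^{-\alpha}$.

*Proof.* The map $f\mapsto\tilde f=\{(\phi/\lambda)^{1/2}f\}\circ F^{-1}$ is an isometry from $L^2(\phi)$ onto $L^2([0,1]^d)$. Let the $\psi_j$ be the preimages of the real trigonometric basis functions of degree at most $K$ in each coordinate. The squares of those functions sum to $J$, which gives the first property.

For the second, split $f$ using a smooth partition of unity $\chi(\cdot-n)$, with $\chi$ compactly supported in $(-1,1)^d$. On the $n$th cube, the derivatives of $(\phi/\lambda)^{1/2}$ up to order $\lceil\alpha\rceil$ are $O(e^{c_1\|n\|-\|n\|^2/4})$. On the image of that cube, those of $F^{-1}$ are $O(e^{c_1\|n\|})$. So the $n$th piece of $\tilde f$ is compactly supported in $(0,1)^d$ and has Hölder norm $\lesssim Ae^{c_2\|n\|-\|n\|^2/4}$.

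These bounds are summable. Thus $\tilde f$ extends to a periodic function with Hölder norm $\lesssim A$. By Jackson's theorem, such a function is uniformly within $O(AK^{-\alpha})$ of a trigonometric polynomial of degree at most $K$ in each coordinate. ∎

For $d=0$ we take $J=1$ and $\psi_1=1$.

### Proof of Proposition 1

**Step 1 (Reduction to an inner product).** Let $\mu_i=\mathbb E[Y_i\mid D_{\mathcal N_i}]$ and $\Psi=\mathbb E[\mu_i\mu_k]$. The function $\mu_i$ is $h_i$ plus a linear function with bounded coefficients. Let $\pi_i^\top$ be row $i$ of $\Pi$, and define the matrix $G_i$ by $\mathbb E[D\mid D_{\mathcal N_i}]=G_iD$.

By the proof of Lemma 1, $\mathbb E[Y_i\mid D]=\pi_i^\top D+\tilde g_i$, where $\tilde g_i$ is a function of $D_{\mathcal N_i}$ with $\mathbb E[\tilde g_iD]=0$. Hence $\mu_i=\pi_i^\top G_iD+\tilde g_i$. Expanding $\mathbb E[Y_iY_k]$ and $\Psi$, and eliminating $\mathbb E[\tilde g_i\tilde g_k]$, gives
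$$\gamma_i^\top\gamma_k=\mathbb E[Y_iY_k]-\pi_i^\top\Sigma\pi_k+\pi_i^\top G_i\Sigma G_k^\top\pi_k-\Psi .$$
The first three terms are smooth functions of second moments. Plugging in sample moments, projected onto a suitable compact convex set, estimates them with error $\lesssim T^{-1/2}$. It remains to estimate $\Psi$.

**Step 2 (The kernel).** Let $d=o_{ik}$ and $K=\lceil T^{2/(4\alpha+d)}\rceil$. Compute $\hat\Sigma$ from the first half of the sample, and condition on that half. Write $\hat{\mathbb E}$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_*$ for the expectation, inner product and $L^2$ norm under $N(0,\hat\Sigma)$.

Under this law, let $Z$ be $D_{\mathcal N_i\cap\mathcal N_k}$ standardized to identity covariance. Let $Z_1$ and $Z_2$ be the standardized residuals of $D_{\mathcal N_i\setminus\mathcal N_k}$ and $D_{\mathcal N_k\setminus\mathcal N_i}$ after regression on $Z$. Then $Z$ is independent of $(Z_1,Z_2)$. Let $\ell(z_1,z_2)$ be the joint density of $(Z_1,Z_2)$ divided by the product of its marginals. Set $\ell=1$ if either vector is empty.

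The covariance matrix $W$ of $(Z_1,Z_2)$ has identity diagonal blocks, so its eigenvalues are symmetric about $1$. They are bounded away from $0$ because $\hat\Sigma\in\mathcal S$, and hence they are bounded away from $2$. With $y=(z_1,z_2)$, the function $\ell^2\phi(z_1)\phi(z_2)$ is proportional to $\exp\{-y^\top(W^{-1}-I/2)y\}$. Therefore
$$\iint(1+\|z_1\|^2)(1+\|z_2\|^2)\,\ell^2(z_1,z_2)\,\phi(z_1)\phi(z_2)\,dz_1dz_2\lesssim1. \tag{7}$$

For exposure vectors $x,x'$ with coordinates $(z,z_1,z_2)$ and $(z',z_1',z_2')$, define
$$\kappa(x,x')=\ell(z_1,z_2')\sum_{j\le J}\psi_j(z)\psi_j(z'),\qquad(\mathcal Af)(x)=\hat{\mathbb E}[\kappa(x,D)f(D)].$$
The kernel depends only on $x_{\mathcal N_i}$ and $x'_{\mathcal N_k}$. Let $\mathsf P$ project onto the span of the $\psi_j$ in the variable $z$, with $(z_1,z_2)$ held fixed. The operator $\mathcal A$ first conditions on $(Z,Z_2)$, then applies $\mathsf P$, and then conditions on $(Z,Z_1)$. It is therefore a contraction.

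Apply Lemma 2 with $A\lesssim1+\|z_1\|+\|z_2\|$ and integrate. This gives $\|(I-\mathsf P)\mu_i\|_*+\|(I-\mathsf P)\mu_k\|_*\lesssim K^{-\alpha}$. Consequently
$$\big\|\mathcal A\mu_k-\hat{\mathbb E}[\mu_k\mid D_{\mathcal N_i}]\big\|_*\lesssim K^{-\alpha}, \tag{8}$$
$$\big|\langle\mu_i,\mu_k\rangle-\langle\mu_i,\mathcal A\mu_k\rangle\big|=\big|\langle(I-\mathsf P)\mu_i,(I-\mathsf P)\mu_k\rangle\big|\lesssim K^{-2\alpha}. \tag{9}$$

Let $\iota_i(x)=1\{\|x_{\mathcal N_i}\|\le\log T\}$ and $Y_{it}^\circ=Y_{it}\,\iota_i(D_t)$. Using the $n\asymp T$ replicates in the second half, set
$$\hat\Psi=\frac1{n(n-1)}\sum_{t\ne t'}Y^\circ_{it}\,\kappa(D_t,D_{t'})\,Y^\circ_{kt'} .$$

**Step 3 (Bias).** Let $\Delta=\|\hat\Sigma-\Sigma\|$, and work on the event $\Delta\le T^{-1/4}$. Let $\omega_i$ be the density of $D_{\mathcal N_i}$ under $\Sigma$ divided by its density under $\hat\Sigma$. Then $|\log\omega_i|\lesssim\Delta(1+\|x_{\mathcal N_i}\|^2)$, which tends to zero uniformly where $\iota_i=1$.

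Put $f_i=\mu_i\iota_i\omega_i$. The preceding bound and the Gaussian tail bound give
$$\|f_i-\mu_i\|_*\lesssim\Delta+T^{-1}, \tag{10}$$
and likewise for $k$. The conditional mean of $\hat\Psi$ is $\langle f_i,\mathcal Af_k\rangle$.

Since $|\mu_i\mu_k|\lesssim1+\|x\|^2$, differentiating the Gaussian density along the segment from $\Sigma$ to $\hat\Sigma$ gives $|\langle\mu_i,\mu_k\rangle-\Psi|\lesssim\Delta$. Together with (9), (10) and the contraction property, this bounds the bias by a constant times $K^{-2\alpha}+\Delta+T^{-1}$.

**Step 4 (Variance).** By Hoeffding's decomposition, the conditional variance is at most a constant times
$$\frac1T\,\mathbb E\big[(Y_i^\circ\,\mathcal Af_k)^2+(Y_k^\circ\,\mathcal A^*f_i)^2\big]+\frac1{T^2}\,\mathbb E\big[\{Y_{it}^\circ\kappa(D_t,D_{t'})Y_{kt'}^\circ\}^2\big],$$
where $t\ne t'$. We have $\mathbb E[Y_i^2\mid D_{\mathcal N_i}]\lesssim1+\|D_{\mathcal N_i}\|^2$, and $\omega_i\iota_i\le2$ for large $T$. The function $\hat{\mathbb E}[\mu_k\mid D_{\mathcal N_i}]$ grows at most linearly. So (8) and (10) give
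$$\mathbb E(Y_i^\circ\,\mathcal Af_k)^2\lesssim1+(\log T)^2(K^{-\alpha}+\Delta+T^{-1})^2\lesssim1 .$$
The term with $\mathcal A^*$ is bounded in the same way, with $i$ and $k$ exchanged. By (7), the last expectation in the variance bound is at most a constant times
$$\iint(1+\|z\|^2)(1+\|z'\|^2)\Big\{\sum_j\psi_j(z)\psi_j(z')\Big\}^2\phi(z)\phi(z')\,dz\,dz'\le J\int(1+\|z\|^2)^2\lambda(z)\,dz\lesssim K^d .$$
The first inequality uses $ab\le(a^2+b^2)/2$, orthonormality and the first property in Lemma 2.

The conditional mean absolute error is thus $\lesssim\Delta+T^{-1/2}+K^{-2\alpha}+K^{d/2}/T\lesssim\Delta+\rho_T(d)$. Finally, clip $\hat\Psi$ to a bounded interval that contains every possible value of $\Psi$. The event $\Delta>T^{-1/4}$ has probability $\lesssim T^{-1/2}$, so averaging over the first half completes the proof. ∎

### Proof of Theorem 1(b) and (c)

The effects are bounded over the class, so an infinite index needs no argument. Let $\beta(\theta)=w^\top C\delta$ and
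$$\Phi_d(\theta)=\Big(\Sigma,\ (C_{ij})_{j\notin\mathcal N_i},\ (\gamma_i^\top\gamma_k)_{i\ne k,\ o_{ik}\le d}\Big).$$
By Lemma 1 and Proposition 1, $\Phi_d$ has an estimator $\hat\Phi_d$ with error $\lesssim\rho_T(d)$. We show that, for $\theta$ and $\theta'$ near $\theta_0$,
$$|\beta(\theta)-\beta(\theta')|\lesssim\|\Phi_d(\theta)-\Phi_d(\theta')\|. \tag{11}$$

**Step 1 (Fixing the rotation).** For each $i$, Assumption 2 gives disjoint sets $I,I'$ of $M$ rows, neither containing $i$, such that $B_I$ and $B_{I'}$ are invertible near $\theta_0$. Then $(BB^\top)_{ii}=\Sigma_{iI'}\Sigma_{II'}^{-1}\Sigma_{Ii}$. So $BB^\top$ is locally a smooth function of $\Sigma$.

Fix one such $I$. Let $O(\theta)=(B_IB_I^\top)^{-1/2}B_I$ and $Q(\theta)=O(\theta)^\top O(\theta_0)$. The matrix $Q$ is orthogonal, depends continuously on $\theta$, and equals the identity at $\theta_0$. Moreover,
$$BQ=(BB^\top)_{\cdot I}\{(BB^\top)_{II}\}^{-1/2}O(\theta_0)$$
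is a smooth function of $\Sigma$. Replacing $(B,\Gamma)$ by $(BQ,\Gamma Q)$ changes neither $\Phi_d$ nor $\beta$, and it makes $R$ a smooth function of $\Sigma$.

It therefore suffices to show that $\beta=w^\top\Gamma R\delta$ is locally a Lipschitz function of the polynomial map
$$\tilde\Phi_d(R,\Gamma)=\Big(R,\ (\gamma_i^\top r_j)_{j\notin\mathcal N_i},\ (\gamma_i^\top\gamma_k)_{i\ne k,\ o_{ik}\le d}\Big).$$
The kernel of its derivative is $\{0\}\times\mathcal V_d$.

**Step 2 (Rigid parameters).** Suppose $\theta_0$ is rigid at level $d$, with set $S$. The components of $\tilde\Phi_d$ that involve only $R$ and the rows $\Gamma_S$ have an injective derivative in $(R,\Gamma_S)$. They therefore form a locally bi-Lipschitz map. Since $\beta$ is a polynomial in $(R,\Gamma_S)$, (11) follows.

**Step 3 (Almost every parameter).** Exclude the parameters at which, for some $d\le N$, the derivative of $\tilde\Phi_d$ or of $(\tilde\Phi_d,\beta)$ has less than its maximal rank. They form the zero set of a nonzero polynomial in $(R,\Gamma)$.

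The map $\theta\mapsto(R,\Gamma)$ is analytic on a connected domain. Its image has interior points, because $R=B^\top+O(\|B\|^3)$ when $\Lambda_D=I$. The excluded set is thus the zero set of a nonzero analytic function of $\theta$, so it is closed and null. The same argument shows that general position holds almost everywhere.

Outside the excluded set, both ranks are locally constant. For $d=d^*$ they agree at $\theta_0$, by the definition of $d^*$. The constant rank theorem then makes $\beta$ locally a smooth function of $\tilde\Phi_d$. This proves (11).

**Step 4 (The estimator).** By (11), on a small ball $\beta=\tilde\beta\circ\Phi_d$ for a Lipschitz function $\tilde\beta$. McShane's theorem extends $\tilde\beta$ to the whole Euclidean space with the same Lipschitz constant. By (2), the estimator $\hat\tau=\hat\tau^{\rm obs}-\tilde\beta(\hat\Phi_d)$ has error $\lesssim\rho_T(d)$. Taking $d=d^*$ proves (b).

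For (c), apply Step 2 with $d=\bar d$ and $S=\{1,\dots,N\}$ to each component. For the lower bound, note that $R$ has rank $M$. So a matrix $V\in\mathcal V_d$ vanishes exactly when $(VR)_{ij}=0$ for all $i$ and all $j\in\mathcal N_i$. Hence some component has $d^*=\bar d$, and part (a) applies to it. ∎

### Proof of Theorem 2

**Step 1 (Indistinguishable structures).** Let $\theta'$ produce the point $s\in\mathcal H(P)$. Decomposing each $H_j$ into matrices of rank one, write
$$\Omega-\Gamma'\Gamma'^\top=\Lambda'+\sum_pu_pu_p^\top,$$
where $\Lambda'\succeq0$ is diagonal and $u_p$ is supported on some set $O_{j(p)}$. Let $f_p$ be a function (4) on $\{j(p)\}$, with all coefficients independent and standard normal. Let $P_\zeta$ have parameter $\theta'$, noise covariance $\Lambda'$ and response function
$$g(x)+(C-C')x+\sum_pu_pf_p(x).$$
This function respects the neighborhoods, and it is smooth if $g$ is. By (F1) and (2), its effect is $s$ for every $\zeta$.

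Condition on exposures among which there is no collision. By (F3), the outcomes have the same law under the mixture of $P_\zeta^{\otimes T}$ as under $P^{\otimes T}$. By (F4), the two sample laws are within $O\{T(T-1)/K\}$ in total variation.

**Step 2 (The moment condition).** Let $X=\mathbb E_\zeta\|Y\|^4$ and $X_A=\mathbb E_\zeta\min(\|Y\|^4,A)$. Step 1 with $T=1$ gives
$$\mathbb EX_A=\mathbb E_P\min(\|Y\|^4,A),\qquad\mathbb E(X-X_A)=\mathbb E_P(\|Y\|^4-A)_+ .$$
Step 1 with $T=2$ gives $\operatorname{Var}X_A\lesssim A^2/K$. Letting $K\to\infty$ and then $A\to\infty$ shows that $X\to\mathbb E_P\|Y\|^4<L$ in probability. Since $P_\zeta\in\mathcal P_0(\Theta)$ whenever $X<L$,
$$P(s\in\widehat{\mathcal C})\ge(1-\epsilon)\Pr(X<L)-O(T^2/K).$$
Letting $K\to\infty$ proves (a).

**Step 3 (A constraint that holds uniformly).** Partition $\mathbb R^N$ into cubes of side $b=1/\log T$. Let $Z$ be the center of the cube that contains $D$, and put $\Omega_b=\mathbb E\operatorname{Cov}(Y\mid Z)$. By Jensen's inequality, $\mathbb E\|g(D)\|^4\lesssim1$ over the class. The term $CD$ varies by $O(b)$ within a cube. Hence
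$$\Omega_b-\Gamma\Gamma^\top=\Lambda_Y+\mathbb E\operatorname{Cov}(g(D)\mid Z)+O(b).$$

Let $A_z$ be the covariance of $g$ under the uniform law on the cube with center $z$. Under that law the coordinates are independent. So the martingale difference $\mathbb E[g\mid x_1,\dots,x_j]-\mathbb E[g\mid x_1,\dots,x_{j-1}]$ is supported on $O_j$. Summing the covariances of these differences shows that $A_z\in\mathcal K$. This is the decomposition of Kela et al. (2020).

The log density ratio between the uniform law and the conditional law of $D$ on the cube is at most $\sigma_z=c_1b(1+\|z\|)$ in absolute value. Write a covariance as half the second moment of the difference of two independent copies. This gives
$$\|A_z-\operatorname{Cov}(g(D)\mid Z=z)\|\le(e^{2\sigma_z}-1)\,\mathbb E[\|g(D)\|^2\mid Z=z].$$
By the Cauchy–Schwarz inequality, the right side has mean $O(b)$. Since $\mathcal K$ is a closed convex cone,
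$$\operatorname{dist}(\Omega_b-\Gamma\Gamma^\top,\mathcal K)\lesssim b\quad\text{uniformly over }\mathcal P_0(\Theta). \tag{12}$$

**Step 4 (Estimating $\Omega_b$).** Let $\hat\Omega=T^{-1}\sum_t(Y_t-\bar Y_{Z_t})(Y_t-\bar Y_{Z_t})^\top$, where a bar denotes a sample mean within a cube. Put $E_t=Y_t-\mathbb E[Y_t\mid Z_t]$. Let $n_z$ and $p_z$ be the count and the probability of cube $z$. Then
$$\hat\Omega=\frac1T\sum_tE_tE_t^\top-\frac1T\sum_{z:\,n_z>0}n_z\bar E_z\bar E_z^\top .$$
The first term estimates $\Omega_b$ with error $\lesssim T^{-1/2}$. The subtracted matrix is positive semidefinite. Put $v_z=\operatorname{tr}\operatorname{Cov}(Y\mid Z=z)$, so that $\sum_zp_zv_z^2\le L$. The expected trace of the subtracted matrix is at most
$$\frac1T\sum_z\min(1,Tp_z)\,v_z\le\Big\{\frac LT\sum_z\min(1,Tp_z)\Big\}^{1/2}\lesssim\frac{(\log T)^N}{\sqrt T}.$$
The first inequality is Cauchy–Schwarz. The second counts the cubes that meet the ball of radius $\log T$, and uses the Gaussian tail bound for the rest. Hence $\mathbb E\|\hat\Omega-\Omega_b\|\lesssim b$.

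**Step 5 (The confidence set).** Let $\widehat{\mathcal C}$ contain every $s$ for which some $\theta'\in\Theta$ satisfies
$$|s-\hat\tau^{\rm obs}+w^\top C'\delta|+\|\Sigma'-\hat\Sigma\|+\sum_i\sum_{j\notin\mathcal N_i}|C'_{ij}-\hat\Pi_{ij}|+\operatorname{dist}(\hat\Omega-\Gamma'\Gamma'^\top,\mathcal K)\le\sqrt b .$$
At $(s,\theta')=(\tau,\theta)$, the left side has mean $O(b)$, by Lemma 1, (12) and Step 4. Markov's inequality gives uniform coverage $1-O(\sqrt b)$.

Now fix $P$. As $b\to0$, conditional expectation given $Z$ converges strongly to the identity on square integrable functions of $D$. So $\Omega_b\to\Omega$. The criterion above therefore converges in probability, uniformly in $(s,\theta')$, to its population version. That version is continuous, diverges as $|s|\to\infty$, and vanishes only if $s\in\mathcal H(P)$. Since $\Theta$ is compact, $\widehat{\mathcal C}$ lies in any given neighborhood of $\mathcal H(P)$ with probability tending to one.

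Conversely, part (a) shows that $\widehat{\mathcal C}$ contains any given finite subset of the compact set $\mathcal H(P)$ with probability tending to one. These two facts give Hausdorff convergence. ∎

### Proof of Corollary 1

Let $W_i(d)$ be the span of the vectors $r_j$ with $j\notin\mathcal N_i$ and the vectors $\gamma_k$ with $k\ne i$ and $o_{ik}\le d$. We use two observations.

**(L)** If $d\ge1$ and $r_i\notin W_i(d-1)$, then $d^*\ge d$. Indeed, choose $v_i$ orthogonal to $W_i(d-1)$ but not to $r_i$, and set the other rows of $V$ to zero.

**(U)** If $W_i(d)=\mathbb R^M$ even when $k$ is restricted to anchored sites, then $d^*\le d$ and $\theta$ is rigid at level $d$. Indeed, let $S$ consist of $i$ and the anchored sites. The equations (3) first force the anchored rows to vanish, and then force $v_i=0$.

Recall that $r_j$ is a nonzero multiple of $\Sigma_{U\mid D}^{1/2}B_j^\top$, where $B_j$ is row $j$ of $B$. So general position with $N\ge2M+1$ implies the Anderson–Rubin condition for both $B$ and $\Gamma$. It also implies that a site is anchored exactly when it has at least $M$ negative controls. Each of (a)–(c) has at least $M$ anchored sites, so Assumption 3 holds.

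**(a)** The case $s\ge M$ follows from (U). Let $s<M$. The overlap of site $i$ with any other unanchored site is at least $N-2M+2$. Its overlap with each of the $M$ given sites is at most $N-2M+1$. So its $M-s$ smallest overlaps are with anchored sites. If $d$ is the largest of these, then (U) applies. If also $d\ge1$, then $W_i(d-1)$ has at most $M-1$ generators, none of which is $r_i$, and (L) applies.

**(b)** Site $i$ has $s$ negative controls, and $o_{ik}=\min(i,k)$. If $s\ge M$, use (U). If $s<M$, then $i>M$. For $d\le M$, the sites with $o_{ik}\le d$ are $1,\dots,d$, and all of them are anchored. Apply (L) and (U) with $d=M-s$.

**(c)** Site $N$ has no negative controls, and all its overlaps are at least $N-M$. Thus $W_N(N-M-1)=\{0\}$, and (L) and (U) apply with $d=N-M$. In general, an anchored site has at most $N-M$ neighbors. Under Assumption 3, the argument for (U) therefore gives $\mathcal V_{N-M}=\{0\}$.

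**(d)** The vectors $B$ and $\Gamma$ each have at least nine nonzero entries. The site $(m',m')$ is anchored by the exposure at $(-m',-m')$, because $2m'>m$. So the Wu–Franks conditions hold.

Every negative control of the origin has $r_j=0$, because $m'\le m$. If $\gamma_k\ne0$, then
$$o_{0k}=(2m+1-|k_1|)(2m+1-|k_2|)\ge(2m+1-m')^2,$$
with equality at $k=(m',m')$. Since $r_0\ne0$, both (L) and (U) apply with $d=(2m+1-m')^2$. ∎
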